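# Monotonicity of ε-weakened Robustness of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum ε-weakened robustness radius of a neural network is computed by binary search. This presupposes that the proportion of adversarial examples in a norm ball never falls as the ball grows. This paper asks which ReLU networks have that property. For any $\ell_p$ norm and almost all output biases, it forces every connected decision region to be convex. For two labels, the $\ell_2$ norm and rational weights, we give a complete answer. A nonconstant classifier on $\mathbb R^n$ has the property if and only if it is the checkerboard colouring cut out by the mirrors of a finite reflection group, and there are at most $n+2$ mirrors. With more mirrors, the property fails at every test point. The proof of sufficiency uses representations of compact Lie groups.

**Keywords:** neural network, probabilistic robustness, binary search, reflection group

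## 1 Introduction

Neural networks deployed in noisy environments are often judged by their failure rate under random perturbations. Huang et al. [1] formalize this as *ε-weakened robustness* (ε-robustness in short): adversarial examples must fill less than a fraction ε of a ball around the test point. They decide this property statistically and find the largest ε-robust radius by binary search.

The search needs the proportion of adversarial examples to be nondecreasing in the radius. Huang et al. adopt this premise and note that it is unproved. It holds for linear classifiers, and single counterexamples are easy to draw. It also holds for some highly nonconvex classifiers, such as XOR. So we ask: **for which networks is the binary search justified at every test point and for every ε?**

The answer for Euclidean balls involves both a symmetry and a count. Consider the classifier that outputs the parity of the permutation sorting the first $k\ge2$ pixels of a $28\times28$ image. We show that it satisfies the premise at every test point when $k\le40$, and at none when $k\ge41$.

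The contributions of this paper are the following:

- For almost all output biases, a single nonconvex component of a decision region breaks the premise in every $\ell_p$ norm. Robustness can then be lost at one radius and regained at an arbitrarily larger multiple of it (Theorem 3.1).
- We classify all binary ReLU networks with rational weights that satisfy the premise in the $\ell_2$ norm, with no restriction on width, depth or dimension (Theorem 4.2). This is the main result.
- We extend the classification to real weights, apart from sufficiency for reflection groups with a factor $H_3$ or $H_4$, which we leave open.
- In the multi-label setting, the $\ell_2$ premise allows at most two labels (Corollary 6.1).

## 2 Preliminaries

### 2.1 Neural Networks and Monotonicity

Let $f=(o_1,\dots,o_m):\mathbb R^n\to\mathbb R^m$ be a ReLU network with an affine output layer. Its prediction $F(x)$ is the smallest index maximizing $o_i(x)$. The map $f$ is continuous and affine on each of finitely many polyhedra. Hence $F$ is *polyhedral*: there is a finite set $\mathcal A$ of hyperplanes such that $F$ is constant on each component (*cell*) of their complement. If the weights are rational, the hyperplanes can be given rational normals.

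A *test point* is a point near which $F$ is constant. Almost every point is one. We take its gold label to be its prediction, since [1] uses binary search only at correctly classified points. We write $B_p(x,r)$ for the $\ell_p$ ball, $1\le p\le\infty$, and $|\cdot|$ for the Euclidean norm.

**Definition 2.1 (ε-robustness [1]).** For a label $l$, let
$$q_l(x,r)=\frac{\mathrm{Vol}\{y\in B_p(x,r):F(y)\ne l\}}{\mathrm{Vol}\,B_p(x,r)}.$$
The network is *ε-robust* with radius $r$ at a test point $x$ of label $l$ if $q_l(x,r)<\varepsilon$.

The function $q_l$ is continuous on $\mathbb R^n\times(0,\infty)$.

**Definition 2.2 (Monotonicity).** $F$ is *$p$-monotone* if $r\mapsto q_{F(x)}(x,r)$ is nondecreasing for every test point $x$.

Equivalently, for every test point and every $\varepsilon\in(0,1)$, the ε-robust radii form an interval starting at $0$. A classifier whose classes are convex is $p$-monotone, because $(D-x)/r$ shrinks as $r$ grows when $D$ is convex and contains $x$.

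Call $z$ a *flat point* of label $l$ if, near $z$ and up to a null set, $\{F=l\}$ is a half-space whose boundary passes through $z$.

**Lemma 2.3.** *If $F$ is $p$-monotone and $z$ is a flat point of label $l$, then $q_l(z,r)\ge1/2$ for all $r>0$.*

*Proof.* The point $z$ is a limit of test points of label $l$, so $q_l(z,\cdot)$ is nondecreasing. It equals $1/2$ for small $r$, by central symmetry of the ball. ∎

## 3 Limitations of Binary Search

Let $D_l=\{x:o_l(x)>\max_{j\ne l}o_j(x)\}$.

**Theorem 3.1.** *Fix all parameters of a ReLU network except the output biases $b\in\mathbb R^m$. For almost every $b$, the following hold for all $p\in[1,\infty]$.*

1. *Suppose a connected component of some $D_l$ is not convex. Then there is $\theta<1/2$ with this property. For all $\varepsilon\in(\theta,1/2)$ and $L>1$, there are radii $r_1$ and $r_2>Lr_1$ and a nonempty open set of test points at which the network is ε-robust with radius $r_2$ but not with radius $r_1$.*
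2. *If $m=2$, then $F$ is $p$-monotone if and only if it agrees almost everywhere with a linear (possibly constant) classifier.*

*Proof.* Put $g=o_l-\max_{j\ne l}o_j$. Call $b$ *regular for $l$* if near each zero of $g$ there are affine coordinates $(y,s)\in\mathbb R^{n-1}\times\mathbb R$ in which $g=s-\phi(y)$. The function $\phi$ is then continuous and piecewise affine.

Fix the biases other than $b_l$. Take a hyperplane arrangement, independent of $b_l$, on whose closed cells $g$ is affine. For all but finitely many $b_l$, the function $g$ vanishes identically on no face of it. A zero $z$ then lies in the relative interior of a face along which $g$ has derivative $1$ in some direction $v$. Every closed cell containing $z$ contains this face, so $\partial_vg=1$ near $z$. Thus $b$ is regular for $l$. Regularity is a semialgebraic condition, so by Fubini's theorem almost every $b$ is regular for all $l$. Fix such a $b$.

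(1) Suppose every $\phi$ is convex near its base point. Then $\{g\ge0\}$ is closed and locally convex, and its interior is $D_l$. A closed, connected, locally convex subset of $\mathbb R^n$ is convex by the Tietze–Nakajima theorem [2]. So all components of $D_l$ are convex.

Under the hypothesis of (1), some $\phi$ is therefore not convex on a small ball. A continuous piecewise affine function on a ball is convex if it is convex across every face of codimension one, as one sees by restricting it to generic segments. Hence $\phi$ is the minimum of two distinct affine functions near some point where they agree. Near the corresponding point $z_0$, the complement of $D_l$ is a convex wedge whose edge contains $z_0$.

The wedge fills a fixed fraction $\theta<1/2$ of $B_p(z_0,r_2)$ for all small $r_2$. Fix such an $r_2$, and take a flat point $z$ so close to $z_0$ that $q_l(z,r_2)<\varepsilon$. For small enough $r_1<r_2/L$ we have $q_l(z,r_1)=1/2>\varepsilon$. Both strict inequalities persist at all points of $D_l$ near $z$.

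(2) If $F$ is $p$-monotone, the argument above excludes such wedges for both labels. Every $\phi$ is then locally convex and locally concave, hence locally affine. So the zero set of $g$ is a finite union of disjoint, hence parallel, hyperplanes, and the label alternates across them.

Suppose there are at least two. Take $z$ on the first, and a ball about $z$ that crosses the second but no third. The label $l$ lying before the first hyperplane fills more than half of this ball, contradicting Lemma 2.3. The converse holds because half-spaces are convex. ∎

Even an exact decision oracle does not repair this failure. A query at $r_1$ makes the search discard the robust radius $r_2$. A query at $r_2$ makes it return a radius below which robustness fails.

**Example 3.2.** Let $n=2$, $p=\infty$ and $a\ge1$, and let one class be the wedge $\{x_1>a|x_2|\}$. Then $\theta=1/(4a)$, so the failure can occur at arbitrarily small ε.

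## 4 Kaleidoscope Classifiers

Theorem 3.1 leaves out a null set of parameters. For two labels and $p=2$ we now remove this exception. We denote the labels by $\pm1$ and identify classifiers that agree almost everywhere.

**Definition 4.1.** A *Coxeter arrangement* is a finite nonempty set $\mathcal H$ of hyperplanes (*mirrors*) through a common point, such that the orthogonal reflection $s_H$ in each $H\in\mathcal H$ permutes $\mathcal H$. Let $\ell_H$ be a signed distance to $H$ and let $J=\prod_H\ell_H$. We call $F=\pm\operatorname{sign}J$ a *kaleidoscope classifier* with $N=|\mathcal H|$ mirrors.

Every kaleidoscope classifier is computed by a ReLU network. It suffices to combine the $\ell_H$ by the four-neuron gadget
$$\tfrac12(|a+b|-|a-b|)=\operatorname{sign}(ab)\min(|a|,|b|).$$

The reflections $s_H$ generate a finite group $W$, which acts transitively on the cells (*chambers*) of $\mathcal H$. We have $J\circ w=\det(w)J$ for $w\in W$. The arrangement splits into mutually orthogonal irreducible factors. Each factor is the set of mirrors of a Weyl group, a dihedral group, or one of the groups $H_3$ and $H_4$, which have 15 and 60 mirrors [3, Chs. 1–3].

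**Theorem 4.2.** *A nonconstant binary ReLU classifier on $\mathbb R^n$ with rational weights is 2-monotone if and only if it is a kaleidoscope classifier with at most $n+2$ mirrors.*

*For real weights this condition is still necessary. It is sufficient whenever the arrangement has no factor $H_3$ or $H_4$.*

In particular, the classification is complete for all real weights when $n\le12$. In the plane, the nonconstant 2-monotone binary ReLU classifiers are exactly those cut out by one, two, three or four equally spaced lines through a point.

The sorting classifier of Section 1 is $\operatorname{sign}\prod_{i<j\le k}(x_j-x_i)$, which has $\binom k2$ mirrors. For $n=784$ its threshold comes from $\binom{40}2\le786<\binom{41}2$.

The proof first shows that every flat piece of the decision boundary extends to a mirror of the whole classifier. A Laplace transform then converts ball averages into Gaussian averages. Their order of vanishing at the common point gives the bound $n+2$. For the converse, we represent the Gaussian average by positive measures that grow as the test point moves outwards. These measures are constructed in the appendices.

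## 5 Methodology

Let $M(x,r)$ be the mean of $F$ over $B_2(x,r)$, so that $M=1-2q_{+1}$. Let $\gamma_t$ be the centred Gaussian density with covariance $tI$.

### 5.1 Reduction to Reflection Groups

**Lemma 5.1.** *Every nonconstant, polyhedral, 2-monotone $F:\mathbb R^n\to\{\pm1\}$ is a kaleidoscope classifier.*

*Proof.* Let $\mathcal H\subseteq\mathcal A$ consist of the hyperplanes that separate the two labels at some flat point. If two adjacent cells of $\mathcal A$ have different labels, the hyperplane between them belongs to $\mathcal H$. So $\mathcal H$ is nonempty, and $F$ is constant almost everywhere on each cell of $\mathcal H$.

Applying Lemma 2.3 to both labels gives $M(z,r)=0$ for every flat point $z$ and all $r$. Since $\gamma_t$ is a mixture of uniform densities on balls, $F_t=F*\gamma_t$ vanishes at the flat points. These include a relatively open subset of each $H\in\mathcal H$. As $F_t$ is real analytic, it vanishes on all of $H$.

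Choose orthonormal coordinates with $H=\{x_n=0\}$, and put $v=F_t+F_t\circ s_H$. This function is even in $x_n$, so its normal derivatives of odd order vanish on $H$. The heat equation gives
$$\partial_n^{2j}v=(2\partial_t-\partial_1^2-\dots-\partial_{n-1}^2)^jv.$$
Since $v=0$ on $H$ for all $t>0$, the normal derivatives of even order also vanish there. By analyticity, $v\equiv0$. Letting $t\to0$ yields
$$F\circ s_H=-F\quad\text{almost everywhere.}\tag{1}$$

Thus $s_H$ maps flat points to flat points and permutes $\mathcal H$. The group $W$ generated by these reflections permutes the finitely many functions $\pm\ell_H$. If $w\in W$ fixes them all, then $wx-x$ is orthogonal to all the normals. It also lies in their span, so $w$ is the identity. Hence $W$ is finite and fixes the barycentre of an orbit, which therefore lies on every $H$.

So $\mathcal H$ is a Coxeter arrangement. By (1), adjacent chambers have opposite labels, and therefore $F=\pm\operatorname{sign}J$. ∎

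### 5.2 Reduction to Gaussian Noise

From now on $F=\operatorname{sign}J$, and the mirrors pass through the origin. Put $u=F*\gamma_1$. Both $M(x,r)$ and $u(x)$ depend on $x$ only through its projection to the span $V$ of the normals. By symmetry it suffices to consider $x$ in one open chamber $C\subset V$ on which $J>0$. Monotonicity at $x$ means that $M(x,\cdot)$ is nonincreasing.

Since $F$ is invariant under positive dilations,
$$M(tx,r)=M(x,r/t)\qquad(t>0).\tag{2}$$

Now compute $\int F(x+y)e^{-\lambda|y|^2}dy$ in two ways. By scaling, it equals $(\pi/\lambda)^{n/2}u(\sqrt{2\lambda}\,x)$. Alternatively, insert $e^{-\lambda|y|^2}=\int_{|y|^2}^\infty\lambda e^{-\lambda s}ds$ and integrate over $y$ first. Comparing the results gives
$$\int_0^\infty e^{-\lambda s}s^{n/2}M(x,\sqrt s)\,ds=\Gamma\!\left(\tfrac n2+1\right)\lambda^{-(n+2)/2}\,u(\sqrt{2\lambda}\,x)\qquad(\lambda>0).\tag{3}$$
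The threshold $n+2$ comes from the exponent in this identity.

### 5.3 More Than $n+2$ Mirrors

**Lemma 5.2.** *If $N>n+2$, then for every $x\in C$ the function $M(x,\cdot)$ changes sign at least $(N-n-2)/2$ times. In particular, monotonicity fails at every test point.*

*Proof.* The function $u$ is entire and odd under each $s_H$. Every homogeneous term of its Taylor series at $0$ thus vanishes on all mirrors and is divisible by $J$. So $u(\sqrt{2\lambda}\,x)=\lambda^{N/2}A(\sqrt\lambda)$ with $A$ entire.

Put $h(s)=s^{n/2}M(x,\sqrt s)$ and $\beta=(N-n-2)/2$. Differentiating (3) $i$ times gives
$$\int_0^\infty e^{-\lambda s}s^ih(s)\,ds=O(\lambda^{\beta-i})\qquad(\lambda\to0).$$

Suppose $h$ has exactly $j<\beta$ sign changes. Then some polynomial $Q$ of degree $j$ satisfies $Qh\ge0$. Moreover $Qh\not\equiv0$, because $M(x,r)=1$ for small $r$. So $\int e^{-\lambda s}Qh\,ds$ stays bounded away from zero as $\lambda\to0$, contradicting the estimate above.

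Hence $M(x,\cdot)$ takes a negative value. But by (2), $M(x,r)\to M(0,1)=0$ as $r\to\infty$. So it is not nonincreasing. ∎

### 5.4 At Most $n+2$ Mirrors

**Definition 5.3.** A Coxeter arrangement is *admissible* if there are finite positive measures $\nu_x$ on $[0,\infty)$, indexed by $x\in C$, such that
$$u(\sqrt{2\lambda}\,x)=\lambda^{N/2}\int e^{-\lambda s}\,d\nu_x(s)\qquad(\lambda>0),\tag{4}$$
$$\nu_{tx}\ge\nu_x\qquad(t\ge1).\tag{5}$$

This notion depends only on the arrangement in $V$, and not on $n$.

**Lemma 5.4.** *Every Coxeter arrangement with no factor $H_3$ or $H_4$ is admissible.*

*Proof.* For orthogonal factors, the functions $u$ multiply and the numbers of mirrors add. Convolving the measures of the factors preserves (4) and (5). It remains to treat irreducible Weyl groups and dihedral groups, which is done in Appendices A.1 and A.2. ∎

**Lemma 5.5.** *If the arrangement is admissible and $N\le n+2$, then $F$ is 2-monotone.*

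*Proof.* Put $\alpha=(n+2-N)/2\ge0$. Then $\lambda^{-\alpha}$ is the Laplace transform of a positive measure $\kappa$, namely $s^{\alpha-1}ds/\Gamma(\alpha)$ if $\alpha>0$ and $\delta_0$ if $\alpha=0$. By (3), (4) and uniqueness of Laplace transforms,
$$s^{n/2}M(x,\sqrt s)\,ds=\Gamma\!\left(\tfrac n2+1\right)\kappa*\nu_x.$$
For $t\ge1$, (5) now gives $M(tx,r)\ge M(x,r)$ for almost every $r$, and hence for all $r$ by continuity. By (2), this says $M(x,r/t)\ge M(x,r)$. ∎

*Proof of Theorem 4.2.* Necessity follows from Lemmas 5.1 and 5.2. Sufficiency without factors $H_3$ or $H_4$ follows from Lemmas 5.4 and 5.5.

If the weights are rational, the mirrors have rational normals. The angle between any two of them then has a rational squared cosine. Both $H_3$ and $H_4$ contain two mirrors at angle $\pi/5$, and $\cos^2(\pi/5)$ is irrational. So these factors cannot occur. ∎

## 6 Multi-label Extension

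In [1], a set $\Omega$ of labels may be declared acceptable, and only predictions outside $\Omega$ count as failures. Call $F$ *fully 2-monotone* if the proportion of failures in $B_2(x,r)$ is nondecreasing in $r$, for every $\Omega$ and every test point $x$ with $F(x)\in\Omega$.

**Corollary 6.1.** *A nonconstant ReLU classifier with rational weights and any number of outputs is fully 2-monotone if and only if it uses exactly two labels, up to a null set, and is a kaleidoscope classifier with at most $n+2$ mirrors.*

*Proof.* Let $F$ be fully 2-monotone, and let $l$ be a label of positive volume. Take $\Omega=\{l\}$ and then its complement. This shows that the polyhedral classifier "$l$ against the rest" is 2-monotone. By Lemma 5.1 it is a kaleidoscope classifier, so the fraction of $B_2(0,r)$ with label $l$ tends to $1/2$ as $r\to\infty$. Hence exactly two labels have positive volume. Both directions now follow from Theorem 4.2. ∎

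## 7 Related Work

Franceschi, Fawzi and Fawzi [4] study the first radius at which the error probability under uniform $\ell_p$ noise reaches ε. They bound it for linear and nearly flat classifiers. In robust control, the analogous volume fraction is known to be non-monotone in general, and Chen, Zhou and Aravena [5] estimate the whole curve. We know of no earlier classification of the monotone case.

Sets whose density in a ball is the same at all boundary points are called uniformly dense. Nitsche [6] and Magnanini, Prajapat and Sakaguchi [7] study them for smooth boundaries, and [7] connects them with the heat equation. Our proof of (1) is a version of the classical fact that spherical means centred on a hyperplane determine the even part of a function. Coxeter systems of lines appear as zero sets of circular means in the work of Agranovsky and Quinto [8].

For a kaleidoscope classifier, $M(x,r)\,\mathrm{Vol}\,B_2(x,r)$ is the *pizza quantity* of Ehrenborg, Morel and Readdy [9]. For balls containing the origin, they show that it vanishes when $N-n$ is positive and even, and is independent of $r$ when $N=n$. The divisibility by $J$ in Lemma 5.2 is their device (see also [10]), and formula (7) below is a case of their Theorem 3.4. Theorem 4.2 requires an inequality across all radii, including those at which the ball misses the origin.

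Under Gaussian noise, every kaleidoscope classifier is monotone. Indeed, $u(x/\sqrt t)$ is the probability that Brownian motion started at $x$ stays in its chamber until time $t$ [11]. This does not give monotonicity for balls, as Lemma 5.2 shows.

For permutation groups, formula (6) below goes back to Mehta and Pandey [12] (see also [13]). The embedding of representations in Appendix A.1 is known and also follows from Kostant's branching law [14]. The passage from multiplicities to projected orbits is due to Heckman [15]. The sign-change argument in Appendix A.2 is that of Karlin and Novikoff [16]. Our contribution is to combine these tools into the inequality (5) and the resulting exact classification.

## 8 Conclusion

We determined when the premise behind the binary search for the ε-robustness radius holds. For generic biases, it requires all connected decision regions to be convex. For binary networks with rational weights under $\ell_2$ noise, it holds exactly for constant classifiers and for kaleidoscope classifiers with at most $n+2$ mirrors.

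These results concern all test points and all ε together. They do not measure how often the search errs on real data at one small ε. We have not settled sufficiency for the factors $H_3$ and $H_4$, or the classification of non-generic networks for $p\ne2$.

## References

[1] P. Huang, Y. Yang, M. Liu, F. Jia, F. Ma, J. Zhang. ε-weakened robustness of deep neural networks. arXiv:2110.15764, 2021.

[2] F. A. Valentine. *Convex Sets*. McGraw-Hill, 1964.

[3] J. E. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

[4] J.-Y. Franceschi, A. Fawzi, O. Fawzi. Robustness of classifiers to uniform $\ell_p$ and Gaussian noise. AISTATS, 2018.

[5] X. Chen, K. Zhou, J. Aravena. Fast construction of robustness degradation function. *SIAM J. Control Optim.* 42, 2004.

[6] J. C. C. Nitsche. Characterizations of the mean curvature and a problem of G. Cimmino. *Analysis* 15, 1995.

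[7] R. Magnanini, J. Prajapat, S. Sakaguchi. Stationary isothermic surfaces and uniformly dense domains. *Trans. AMS* 358, 2006.

[8] M. Agranovsky, E. T. Quinto. Injectivity sets for the Radon transform over circles and complete systems of radial functions. *J. Funct. Anal.* 139, 1996.

[9] R. Ehrenborg, S. Morel, M. Readdy. Sharing pizza in $n$ dimensions. *Trans. AMS* 375, 2022.

[10] R. Ehrenborg. Conjectures for cutting pizza with Coxeter arrangements. arXiv:2410.13593, 2024.

[11] D. J. Grabiner. Brownian motion in a Weyl chamber, non-colliding particles, and random matrices. *Ann. IHP Probab. Stat.* 35, 1999.

[12] M. L. Mehta, A. Pandey. On some Gaussian ensembles of Hermitian matrices. *J. Phys. A* 16, 1983.

[13] M. Katori, H. Tanemura. Noncolliding Brownian motions and Harish-Chandra formula. *Electron. Commun. Probab.* 8, 2003.

[14] B. Kostant. A branching law for subgroups fixed by an involution and a noncompact analogue of the Borel–Weil theorem. arXiv:math/0205283, 2002.

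[15] G. J. Heckman. Projections of orbits and asymptotic behavior of multiplicities for compact connected Lie groups. *Invent. Math.* 67, 1982.

[16] S. Karlin, A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13, 1963.

[17] S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

[18] Harish-Chandra. Differential operators on a semisimple Lie algebra. *Amer. J. Math.* 79, 1957.

[19] A. A. Kirillov. *Lectures on the Orbit Method*. AMS, 2004.

## Appendices

Below, $c$ denotes positive constants that depend only on the arrangement and may change from line to line.

### A.1 Admissibility for Weyl Groups

Let $W$ be an irreducible Weyl group. Take a compact, connected, simply connected simple Lie group $U$ with Weyl group $W$. Give its Lie algebra $\mathfrak u$ an invariant inner product. Identify $V$ isometrically with a Cartan subalgebra $\mathfrak t$, so that $C$ is the dominant chamber. Then $J$ is a positive multiple of the product of the positive roots. We write $gx$ for the adjoint action and $dg$ for the Haar probability measure.

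The Chevalley involution of $\mathfrak u$ acts as $-1$ on $\mathfrak t$. Let $\mathfrak k$ and $\mathfrak p\supset\mathfrak t$ be its $+1$ and $-1$ eigenspaces, which are orthogonal. Let $K$ be the connected subgroup with Lie algebra $\mathfrak k$, and let $P$ be the orthogonal projection onto $\mathfrak k$. For the sorting classifier, $U=SU(k)$ and $K=SO(k)$.

The pair $(U,K)$ is the compact dual of the split real form, so all its root multiplicities equal one. We use four standard results.

- **Polar integration** [17, Ch. I, Thm. 5.17]. For every $K$-invariant measurable $h\ge0$ on $\mathfrak p$, we have $\int_{\mathfrak p}h=c\int_{\mathfrak t}h\,|J|$.
- **Harish-Chandra's formula** [18, Thm. 2]. For $x,y\in\mathfrak t$,
$$\sum_{w\in W}\det(w)e^{\langle wx,y\rangle}=c\,J(x)J(y)\int_Ue^{\langle gx,y\rangle}dg.$$
- **Kirillov's formula** [19, Ch. 5]. Let $E_\mu$ be the irreducible representation of highest weight $\mu\in\mathfrak t$, with character $\chi_\mu$, and let $\rho$ be half the sum of the positive roots. There is a continuous function $j$ on $\mathfrak u$, independent of $\mu$ and with $j(0)=1$, such that
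$$j(\xi)\,\chi_\mu(\exp\xi)=c\,J(\mu+\rho)\int_Ue^{i\langle g(\mu+\rho),\xi\rangle}dg.$$
- **The Cartan–Helgason theorem** [17, Ch. V, Thm. 4.1]. For every dominant integral weight $\eta$, the representation $E_{2\eta}$ contains a nonzero $K$-fixed vector.

For $x\in C$, let $\sigma_x$ be the measure on $\mathfrak k$ obtained by pushing $J(x)\,dg$ forward under $g\mapsto Pgx$.

**Proof of (4).** By definition,
$$u(x)=c\,e^{-|x|^2/2}\int_{\mathfrak t}\operatorname{sign}J(y)\,e^{\langle x,y\rangle-|y|^2/2}dy.$$
Averaging over $W$ replaces $e^{\langle x,y\rangle}$ by $|W|^{-1}\sum_w\det(w)e^{\langle wx,y\rangle}$. Apply Harish-Chandra's formula and then polar integration:
$$\begin{aligned}u(x)&=c\,J(x)e^{-|x|^2/2}\int_{\mathfrak t}|J(y)|\int_Ue^{\langle gx,y\rangle-|y|^2/2}\,dg\,dy\\&=c\,J(x)e^{-|x|^2/2}\int_U\int_{\mathfrak p}e^{\langle gx,y\rangle-|y|^2/2}\,dy\,dg.\end{aligned}$$
The last inner integral equals $c\exp\big((|x|^2-|Pgx|^2)/2\big)$. Therefore
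$$u(x)=c\,J(x)\int_Ue^{-|Pgx|^2/2}\,dg.\tag{6}$$
Since $J$ is homogeneous of degree $N$, (4) holds with $\nu_x$ equal to the image of $c\,\sigma_x$ under $z\mapsto|z|^2$.

**Proof of (5).** It suffices to show that $\sigma_{tx}\ge\sigma_x$ for $t\ge1$.

We first embed $E_\mu$ into $E_{\mu+2\eta}$ as a representation of $K$, for any dominant integral $\mu$ and $\eta$. Let $e\in E_{2\eta}$ be a nonzero $K$-fixed vector, and let $v_\mu$ and $v_{2\eta}$ be highest weight vectors. The vector $v_\mu\otimes v_{2\eta}$ generates a copy of $E_{\mu+2\eta}$ in $E_\mu\otimes E_{2\eta}$. Send $v\in E_\mu$ to the orthogonal projection of $v\otimes e$ onto this copy. This map commutes with $K$. For $v\ne0$, the function
$$g\mapsto\langle v\otimes e,\;g(v_\mu\otimes v_{2\eta})\rangle=\langle v,gv_\mu\rangle\,\langle e,gv_{2\eta}\rangle$$
is a product of two real analytic functions on the connected group $U$. Neither vanishes identically, by irreducibility. So their product does not, and the map is injective.

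Consequently, the restriction of $\chi_{\mu+2\eta}-\chi_\mu$ to $K$ is the character of a unitary representation, possibly zero. It is therefore a positive definite function on $K$.

By rounding coordinates in the basis of fundamental weights, choose dominant integral weights with $\mu_k/k\to x$ and $2\eta_k/k\to(t-1)x$ as $k\to\infty$. Put
$$\psi_k=k^{-N}(\chi_{\mu_k+2\eta_k}-\chi_{\mu_k}).$$
For any $\xi_1,\dots,\xi_d\in\mathfrak k$, the matrix with entries
$$\psi_k\big(\exp(-\xi_b/k)\exp(\xi_a/k)\big),\qquad1\le a,b\le d,$$
is positive semidefinite. For large $k$, the argument of $\psi_k$ equals $\exp(\zeta_k/k)$, where $\zeta_k\to\xi_a-\xi_b$. By Kirillov's formula, the entry converges to $c\,(\widehat\sigma_{tx}-\widehat\sigma_x)(\xi_a-\xi_b)$, where
$$\widehat\sigma_x(\xi)=J(x)\int_Ue^{i\langle gx,\xi\rangle}dg\qquad(\xi\in\mathfrak k)$$
is the Fourier transform of $\sigma_x$.

So $\widehat\sigma_{tx}-\widehat\sigma_x$ is a continuous positive definite function on the vector space $\mathfrak k$. By Bochner's theorem and uniqueness of Fourier transforms, $\sigma_{tx}-\sigma_x$ is a positive measure. ∎

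### A.2 Admissibility for Dihedral Groups

Let $N\ge3$, identify $V$ with $\mathbb C$, and let $F(Re^{i\varphi})=\operatorname{sign}\sin N\varphi$. Fix $x=Re^{i\varphi}$ with $0<\varphi<\pi/N$. Put
$$a_j=R\sin(\varphi+j\pi/N),\qquad b_j=R\cos(\varphi+j\pi/N).$$

Crossing the ray at angle $-j\pi/N$ counterclockwise, $F$ jumps by $2(-1)^j$. Convolving the distributional gradient of $F$ with $\gamma_1$ gives
$$G(x):=\langle x,\nabla u(x)\rangle=\frac1\pi\sum_{j=0}^{2N-1}(-1)^ja_je^{-a_j^2/2}\int_{-b_j}^\infty e^{-y^2/2}dy.\tag{7}$$

Set $w_j=(-1)^ja_j$ if $N$ is odd, and $w_j=(-1)^ja_jb_j$ if $N$ is even. Let $\tau=\sum_{j=0}^{N-1}w_j\delta_{a_j^2}$ and $T(\lambda)=\int e^{-\lambda s}d\tau(s)$. Pair the terms $j$ and $j+N$ in (7), and use $a_j^2+b_j^2=R^2$. This gives
$$G(\sqrt{2\lambda}\,x)=\begin{cases}c\,\lambda^{1/2}\,T(\lambda),&N\text{ odd},\\[2pt] c\,\lambda\displaystyle\int_0^1e^{-\lambda v^2R^2}\,T\big((1-v^2)\lambda\big)\,dv,&N\text{ even}.\end{cases}\tag{8}$$

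Put $d=\lceil N/2\rceil-1$. The measure $\tau$ has two properties.

*It annihilates polynomials of degree less than $d$.* We have $\sum_{j=0}^{2N-1}(-1)^jS(\varphi+j\pi/N)=0$ for every trigonometric polynomial $S$ of degree less than $N$. For $0\le i<d$, take $S=\sin^{2i+1}$ if $N$ is odd, and $S=\sin^{2i+1}\cos$ if $N$ is even. The terms $j$ and $j+N$ are equal, so $\int s^i\,d\tau=0$.

*It has exactly $d$ sign changes and starts positive.* For $0\le j\le d$, group the atoms with indices $j$ and $N-1-j$. These groups occur along $[0,R^2]$ in increasing order of $j$, and the weights in group $j$ have sign $(-1)^j$.

Integrate $\tau$ from the left $d$ times. By the first property, each primitive is supported in $[0,R^2]$. A nonzero compactly supported primitive has at least one sign change fewer than its derivative. So the last primitive $h$ is nonnegative, and
$$T(\lambda)=\lambda^d\int e^{-\lambda s}h(s)\,ds.$$

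Substituting this into (8) gives, for both parities,
$$G(\sqrt{2\lambda}\,x)=\lambda^{N/2}\int e^{-\lambda s}\,d\omega_x(s)$$
with a finite positive measure $\omega_x$. By uniqueness of Laplace transforms, $\omega_{yx}$ for $y>0$ is $y^N$ times the image of $\omega_x$ under $s\mapsto y^2s$.

Since $u(0)=0$, we have $u(x)=\int_0^1G(yx)\,dy/y$. Thus the finite measure $\nu_x=\int_0^1\omega_{yx}\,dy/y$ satisfies (4). Finally, $\nu_{tx}=\int_0^t\omega_{yx}\,dy/y\ge\nu_x$ for $t\ge1$, which is (5). ∎
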